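\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\begin{document}
\title{A randomized $\tO(p+n^{7/5})$-time algorithm for scheduling two types of jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Faster scheduling of two types of jobs}
\institute{}
\maketitle

\begin{abstract}
We study the minimum makespan of at most $n$ A-jobs and at most $n$ B-jobs on $p$ machines, where each machine alternates between batches of the two types. A batch of $x$ jobs lasts $t+kx^2$, with $t$ and $k$ depending on the machine and the type. Cao and Jin solved this problem in $O(n^2p\log n)$ time. For integer parameters $0\le t\le U$ and $1\le k\le U$, we find an optimal schedule with high probability in $\tO(p+n\min\{p,n^{2/5}\})$ time, where $\tO$ hides factors polylogarithmic in $nU$. Without randomness we obtain the bounds $\tO(np)$ and $\tO(p+n^{3/2+\varepsilon})$ for every fixed $\varepsilon>0$. Under the Strong Exponential Time Hypothesis, time $n^{1-\varepsilon}p^{O(1)}$ is impossible. All these results also hold for batches lasting $t+kx$.

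\keywords{Machine scheduling \and Makespan \and $(\max,+)$-convolution.}
\end{abstract}

\section{Introduction}

We are given $n_a$ A-jobs, $n_b$ B-jobs and $p$ machines, and we write $n=\max(n_a,n_b)\ge1$. A schedule gives each machine a possibly empty sequence of \emph{batches}. A batch is a nonempty group of jobs of one type, and the types alternate along the sequence. On machine $v$, an A-batch of $x$ jobs lasts $t^A_v+k^A_vx^2$ and a B-batch of $x$ jobs lasts $t^B_v+k^B_vx^2$. The first term is a setup time and the second models overheating. The task is to schedule all jobs so that the \emph{makespan}, the time at which the last machine stops, is as small as possible. Extra jobs may let a machine finish earlier, since a job of one type can cut a long batch of the other type in two.

Cao and Jin~\cite{CaoJin} introduced this problem and gave an $O(n^2p\log n)$ time algorithm. We know of no later improvement. Their bound treats the parameters $k$ and $t$ as constants. We assume throughout that they are integers with
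$$1\le k^A_v,k^B_v\le U,\qquad 0\le t^A_v,t^B_v\le U.$$
We use a word RAM with $\Theta(\log(npU))$-bit words, and $\tO$ hides factors polylogarithmic in $nU$.

\begin{theorem}\label{thm:main}
A schedule of minimum makespan can be computed
\begin{enumerate}
\item in $\tO(p+n\min\{p,n^{2/5}\})$ time by a randomized algorithm, whose output is always a valid schedule and is optimal with probability at least $1-1/(4n)$;
\item deterministically in $\tO(np)$ time;
\item deterministically in $\tO(p+n^{3/2+\varepsilon})$ time, for every fixed $\varepsilon>0$.
\end{enumerate}
\end{theorem}

Up to logarithmic factors, this saves a factor of at least $n$ for every $p$. For $p=\Theta(n)$ the exponent drops from $3$ to $7/5$, and for $p\ge n^{7/5}$ the time is nearly linear in the size of the input. For small $p$ there is a matching conditional lower bound.

\begin{theorem}\label{thm:lower}
Assume the Strong Exponential Time Hypothesis (SETH). For any constants $\varepsilon,c>0$, the minimum makespan cannot be computed in $O(n^{1-\varepsilon}p^c)$ time, even if $U\le 2n^2$.
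\end{theorem}

We do not know whether the exponent $7/5$ is optimal.

As in~\cite{CaoJin}, we run a binary search on a bound $L$ for the makespan, but we test each bound differently. First, we show that the workloads that one machine can finish within $L$ form a union of a constant number of nearly convex sets. This allows a machine to be added to a dynamic programming table in $\tO(n)$ time. Second, we discard options of the machines until only $O(n)$ are left, apart from one default option per machine. Third, we add the $O(n^{2/5})$ machines with more than $n^{3/5}$ options one at a time, and merge the others along a random binary tree. In such a tree only a small part of each merge has to be computed.

Both theorems also hold in the \emph{linear case}, where $x^2$ is replaced by $x$ in the length of a batch.

\subsection{Related works}

Minimizing the makespan on unrelated machines is NP-hard, and the classical $2$-approximation is due to Lenstra et al.~\cite{LST}. Approximation algorithms in the presence of setup times are given by Jansen et al.~\cite{JMM} and by Deppert and Jansen~\cite{DJ}. The work closest to ours is that of Cao and Jin~\cite{CaoJin}. They prove that the numbers of B-jobs that can accompany a given number of A-jobs within time $L$ form an interval. They compute its endpoints with one $(\min,+)$-convolution and one $(\max,+)$-convolution of length $O(n)$ per machine. We keep their binary search and their formula for the cost of balanced batches. We do not need the interval theorem.

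Such convolutions can now be computed in $O(n^{2-\delta})$ time for a small constant $\delta>0$ when the entries are polynomially bounded integers. This follows from Alman and Vassilevska Williams~\cite{AV} and the reduction of Bremner et al.~\cite{Bremner}. For monotone sequences with entries $O(n)$, Chi et al.~\cite{CDXZ} achieve randomized time $\tO(n^{3/2})$. Bringmann et al.~\cite{BDP} extend this to other ranges of entries, and Jin et al.~\cite{JPSX} derandomize it. We use the last two results as subroutines. Applying any of these algorithms once per machine gives a bound no better than $pn^{3/2}$.

Convolution with a concave sequence takes linear time by the SMAWK algorithm~\cite{SMAWK,AT}. Bringmann and Cassis~\cite{BC23} obtain near-linear time when both sequences are within a constant of concave ones, by a dyadic covering related to that of Bateni et al.~\cite{BHSS}. Vaughn~\cite{Vaughn} simplifies their analysis. Our tables need not be close to concave, so we adapt this covering to the case where only one sequence is (Lemma~\ref{lem:concave}).

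Our test for $L$ is a multiple-choice knapsack problem. Splitting items at random and merging short tables along a tree is a well-known technique for subset sum and knapsack~\cite{Bri,BC22,BC23,BDP}, and we borrow it. The $0$-$1$ knapsack algorithms of~\cite{BC22,BDP} take $\tO(n^{3/2})$ time, after reading the input, when the capacity and the optimum are $O(n)$. For multiple-choice knapsack with $N$ items in $r$ classes of weight range $w$, Pawlewicz~\cite{Paw} gives time $O(N+w^4)$ for sorted input. Vaughn~\cite{Vaughn} gives $\tO(N+w^2\min\{r,w\})$, also with a random tree. In our instances $w$ can be as large as $n$.

Section~\ref{sec:one} describes the workloads of a single machine. Section~\ref{sec:many} presents the algorithms, the linear case and the lower bound. The appendix proves Lemma~\ref{lem:concave}.

\section{The one machine case}\label{sec:one}

Fix an integer $0\le L\le 2U(n^2+1)$ and a machine $v$. Let $\NN=\{0,1,\ldots\}$. Let $S_v$ be the set of pairs $(a,b)\in\NN^2$ such that $v$ can process exactly $a$ A-jobs and $b$ B-jobs within time $L$, and put
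$$r_v(a)=\max\{b\mid (a,b)\in S_v\}$$
whenever this set is nonempty. We mostly omit the index $v$ in this section.

The first theorem says that $r$ rises and then falls, and that the rising part is a rounded concave function whose slope cannot stay nearly constant for long.

\begin{theorem}\label{thm:peak}
\begin{enumerate}
\item If $(a,b)\in S$ and $b>a$, then $(a,b-1)\in S$.
\item The domain of $r$ is an interval of integers starting at $0$. It contains a number $\alpha$ such that $r$ is nondecreasing up to $\alpha$ and nonincreasing from $\alpha$ on.
\item If $\alpha>0$, then $r(0)\ge1$, and $r(a)=\lfloor\psi(a)\rfloor$ for $0\le a\le\alpha$, where the increments $\sigma(a)=\psi(a)-\psi(a-1)$ are positive and nonincreasing for $1\le a\le\alpha$. Moreover,
\begin{equation}\label{eq:slope}
\sigma(a')\ge\sigma(a)+1\quad\text{whenever } a'\ge1 \text{ and } 9(a'+1)\le a\le\alpha.
\end{equation}
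\end{enumerate}
The number $\alpha$ and any value of $\psi$ can be computed in $\tO(1)$ time.
\end{theorem}

The proof uses an extension of the cost of balanced batches to real arguments.

\begin{definition}
For real $a\ge0$ and $s>0$, let
$$G(a,s)=\max_{q\in\NN}\big((2q+1)a-q(q+1)s\big).$$
For real $x\ge0$ with fractional part $\{x\}$, let $\varphi(x)=x^2+\{x\}(1-\{x\})$.
\end{definition}

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item The maximum is attained at $q=\lfloor a/s\rfloor$, and $G(a,s)=s\varphi(a/s)$. The function $G$ is jointly convex and strictly increasing in $a$.
\item For integers $a\ge s\ge1$, $G(a,s)$ is the least sum of squares of $s$ positive integers with sum $a$. It is attained when they differ by at most one.
\item If $a\ge1$, $s,\tilde s>0$ and $|s-\tilde s|\le1$, then $\tilde s\,G(a-1,\tilde s)\le s\,G(a,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Passing from $q-1$ to $q$ changes the expression by $2(a-qs)$, which locates the maximum. Substitution gives the formula. Finally, $G$ is a maximum of linear functions that increase strictly with $a$.

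2. This is equation (1) of~\cite{CaoJin}. Every integer $x$ satisfies $x^2\ge(2q+1)x-q(q+1)$, with equality for $x\in\{q,q+1\}$. Sum this over the $s$ integers.

3. The function $H(a,s)=sG(a,s)$ is continuous. On the cone $qs\le a\le(q+1)s$ it equals $(2q+1)as-q(q+1)s^2$, so there
$$\partial_aH=(2q+1)s,\qquad \partial_sH=(2q+1)a-2q(q+1)s\in[-qs,(q+1)s].$$
Hence $|\partial_sH|\le\partial_aH$. The segment from $(a,s)$ to $(a-1,\tilde s)$ splits into finitely many parts, each within one cone, and $H$ does not increase along any of them. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:peak}]
1. Take a sequence for $(a,b)$. Since $b>a$, some B-job is not directly followed by an A-job. It is the last job or lies in a batch of length at least two. Deleting it leaves a valid and shorter sequence.

2. If $t^B+k^B>L$, the machine can only run a single A-batch or nothing, and we take $\alpha=0$. Otherwise put $\gamma=(L+t^A+k^A)/k^B$ and $\tau=(t^A+k^A+t^B)/k^B$, and define the concave function
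\begin{equation}\label{eq:R}
R(s)=\min_{q\in\NN}\frac{\gamma+(q(q+1)-\tau)s}{2q+1}\qquad(s>0).
\end{equation}
For $b\ge0$, the inequality $b\le R(s)$ is equivalent to $G(b,s)\le\gamma-\tau s$, that is, to
\begin{equation}\label{eq:comb}
(s-1)(t^A+k^A)+st^B+k^BG(b,s)\le L.
\end{equation}
In particular, a positive integer $s$ satisfies $s\le R(s)$ exactly when $s\le s_{\max}:=\lfloor\gamma/(\tau+1)\rfloor$, and $s_{\max}\ge1$.

Call a sequence a \emph{comb} if it consists of $s\ge 1$ B-batches separated by $s-1$ single A-jobs. By (\ref{eq:comb}), for $s\le s_{\max}$ the most B-jobs that such a comb can hold within time $L$ is $u(s)=\lfloor R(s)\rfloor$. Any sequence with $s\ge1$ B-batches has at least $s-1$ A-batches. So if it finishes within $L$, then $s\le s_{\max}$ and it holds at most $u(s)$ B-jobs.

Let $\alpha+1$ be the smallest maximizer of $u$ on $\{1,\ldots,s_{\max}\}$. If $\alpha>0$, then $R(\alpha+1)>R(\alpha)$, so $R(1)<\dots<R(\alpha+1)$ by concavity. Thus for $a\le\alpha$,
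$$u(a+1)\le r(a)\le\max_{1\le s\le a+1}u(s)=u(a+1),$$
and $r$ is nondecreasing up to $\alpha$.

Now let $a>\alpha$ be in the domain, and take a sequence for $(a,r(a))$. If an A-batch has length at least two or lies at an end, we can delete an A-job, so $r(a-1)\ge r(a)$. Otherwise the sequence is a comb and $r(a)=u(a+1)$. As $\alpha+1\le a$, concavity gives
$$r(a-1)\ge u(a)\ge\min\{u(\alpha+1),u(a+1)\}=r(a).$$
In both cases $a-1$ is in the domain.

3. We have $r(0)=u(1)\ge1$. Take $\psi(a)=R(a+1)$. Only (\ref{eq:slope}) remains to be shown. For $1\le s\le s_{\max}$ put $x_s=R(s)/s\ge1$. Then $\varphi(x_s)=\gamma/s-\tau$, and the minimum in (\ref{eq:R}) is attained at $q_s=\lfloor x_s\rfloor$. The line with index $q$ in (\ref{eq:R}) has slope
$$\lambda(q)=\frac{2q+1}{4}-\frac{\tau+1/4}{2q+1},$$
so $\lambda$ is increasing and $\lambda(q+2)\ge\lambda(q)+1$. These lines lie above $R$, and therefore $\sigma(a)\le\lambda(q_a)$ and $\sigma(a')\ge\lambda(q_{a'+1})$. If $9(a'+1)\le a$, then
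$$\varphi(x_{a'+1})\ge 9\gamma/a-\tau\ge9\varphi(x_a)\ge\varphi(x_a)+4x_a+4=\varphi(x_a+2),$$
where we used $\varphi(x_a)\ge x_a^2$ and $x_a\ge1$. Hence $q_{a'+1}\ge q_a+2$, and (\ref{eq:slope}) follows.

Finally, $q_s$ is the largest integer whose square is at most $\gamma/s-\tau$, so $R(s)$ takes $\tO(1)$ time. One binary search finds an integer maximizer of $R$ in $[1,s_{\max}]$, and a second one finds $\alpha$. \qed
\end{proof}

\subsection{More properties of $S_v$}

A set of points with nonnegative coordinates, taken in $\NN^2$ or in $\mathbb{R}^2_{\ge0}$, is \emph{down-closed} if it is closed under decreasing coordinates. Let $D_v$ be the smallest down-closed subset of $\NN^2$ containing $S_v$, and let $E_v=D_v\cap\{0,\ldots,n\}^2$.

The \emph{profile} of a finite nonempty down-closed set $Q\subseteq\NN^2$ is the sequence $a\mapsto\max\{b\mid(a,b)\in Q\}$. The \emph{transpose} of $Q$ is obtained by exchanging the two coordinates. An integer sequence $g$ is \emph{$\Delta$-near-concave} if $c-\Delta\le g\le c$ for some concave real sequence $c$.

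Setup times can make $D$ far from convex. Nevertheless, a constant number of nearly convex pieces suffice to describe it, however many batches the machine is able to run.

\begin{theorem}\label{thm:pieces}
The set $E$ is a union of at most $22$ down-closed sets such that each of them, or its transpose, has a $3$-near-concave profile. These profiles can be computed in $\tO(n)$ time. Membership in $D$ can be tested in $\tO(1)$ time.
\end{theorem}

Write $x^+=\max(x,0)$. Call a down-closed set $Z\subseteq\mathbb{R}_{\ge0}^2$ \emph{nearly convex} if
$$(a,b)\in\conv Z\quad\Longrightarrow\quad((a-1)^+,(b-1)^+)\in Z.$$

\begin{lemma}\label{lem:nearconvex}
$D$ is the set of integer points in a union of at most $11$ nearly convex sets. For each of them, membership of an integer point can be tested in $\tO(1)$ time.
\end{lemma}

\begin{proof}
Sequences with at most one batch contribute a segment on each axis. These two sets are convex.

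Every other sequence has $s$ A-batches and $s+\delta$ B-batches, with $\delta\in\{-1,0,1\}$ and $s\ge\max(1,1-\delta)$. Fix $\delta$. Let $G^+(a,s)=\max\{s,G(a,s)\}=G(\max(a,s),s)$ and
\begin{equation}\label{eq:C}
C(a,b,s)=st^A+k^AG^+(a,s)+(s+\delta)t^B+k^BG^+(b,s+\delta).
\end{equation}
This function is jointly convex, and nondecreasing in $a$ and $b$. For integer arguments it is the least time needed to process at least $a$ A-jobs and at least $b$ B-jobs with these numbers of batches.

Put $t=t^A+t^B$ and $L'=L-\delta t^B$. If $t>0$, the two concave parabolas
\begin{equation}\label{eq:parabolas}
s\mapsto s(L'-ts),\qquad s\mapsto(s+\delta)(L'-ts)
\end{equation}
peak at $z_1=L'/(2t)$ and $z_2=z_1-\delta/2$. Cover the admissible integers $s$ by three intervals: those with $s\le\min(z_1,z_2)$, those with $s\ge\max(z_1,z_2)$, and the remaining integer, if there is one. If $t=0$, both functions in (\ref{eq:parabolas}) are nondecreasing, and we put all admissible integers into the first interval. For each interval $I$ let
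$$Z_I=\{(a,b)\in\mathbb{R}_{\ge0}^2\mid C(a,b,s)\le L\text{ for some integer }s\in I\}.$$
Over all $\delta$ this gives at most nine down-closed sets, which account for the rest of $D$. Membership is tested by binary search on $s$, since $C$ is convex in $s$ and only $s\le L$ can occur.

We show that $Z_I$ is nearly convex. Let $(a,b)$ be a convex combination of points $(a_i,b_i)$ with $C(a_i,b_i,s_i)\le L$ and $s_i\in I$. Let $s$ be the same combination of the $s_i$. Then $C(a,b,s)\le L$, and $\lfloor s\rfloor,\lceil s\rceil\in I$. If $s$ is an integer we are done. Otherwise we round $s$ to some $\tilde s\in\{\lfloor s\rfloor,\lceil s\rceil\}$ as follows.

\smallskip\noindent\emph{Case 1 ($b\le\lceil s\rceil+\delta$).}
Choose $i$ with $a_i\ge a$, and round $s$ towards $s_i$. Both $C(a,0,s)$ and $C(a,0,s_i)$ are at most $L$, so $C(a,0,\tilde s)\le L$ by convexity. Since $(b-1)^+\le\tilde s+\delta$, we have $C(a,(b-1)^+,\tilde s)=C(a,0,\tilde s)\le L$.

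\smallskip\noindent\emph{Case 2 ($a\le\lceil s\rceil$).}
Choose $i$ with $b_i\ge b$, and round $s$ towards $s_i$. In the same way, $C((a-1)^+,b,\tilde s)=C(0,b,\tilde s)\le L$.

\smallskip\noindent\emph{Case 3 ($a>\lceil s\rceil$ and $b>\lceil s\rceil+\delta$).}
Round up if $I$ is the first interval and down if it is the second. Then neither function in (\ref{eq:parabolas}) decreases from $s$ to $\tilde s$. Lemma~\ref{lem:G}.3 and the inequalities $\tilde s^2\le a^2\le sG(a,s)$ give $\tilde s\,G^+(a-1,\tilde s)\le sG(a,s)$. Likewise $(\tilde s+\delta)G^+(b-1,\tilde s+\delta)\le(s+\delta)G(b,s+\delta)$. Also $k^AG(a,s)+k^BG(b,s+\delta)\le L'-ts$. Hence
\begin{align*}
k^AG^+(a-1,\tilde s)+k^BG^+(b-1,\tilde s+\delta)
&\le\max\Big\{\frac{s}{\tilde s},\frac{s+\delta}{\tilde s+\delta}\Big\}(L'-ts)\\
&\le L'-t\tilde s.
\end{align*}
This says that $C(a-1,b-1,\tilde s)\le L$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pieces}]
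Let $Z$ be a nonempty set from Lemma~\ref{lem:nearconvex}, and let $Q=Z\cap\{0,\ldots,n\}^2$. Choose $(a^*,b^*)\in Q$ maximizing $a+b$. Then $Q$ is the union of the down-closed sets $Q\cap\{a\le a^*\}$ and $Q\cap\{b\le b^*\}$. We show that the first has a $3$-near-concave profile. The same argument applies to the transpose of the second.

Let $\rho$ be the profile of $Q$ and let $\hat\rho$ be its upper concave envelope. The concave function $a+\hat\rho(a)$ is maximized at $a^*$, where $\hat\rho(a^*)=\rho(a^*)=b^*$. So $\hat\rho(a+1)\ge\hat\rho(a)-1$ for $a<a^*$. The point $(a+1,\hat\rho(a+1))$ lies in $\conv Z$, and thus $(a,(\hat\rho(a+1)-1)^+)\in Z$. Rounding down gives
$$\rho(a)\ge\hat\rho(a+1)-2\ge\hat\rho(a)-3.$$
Each entry of a profile is found by binary search with the membership test for $Z$. The eleven tests together decide membership in $D$. \qed
\end{proof}

By Theorem~\ref{thm:peak}.2, $r$ agrees with the profile of $D$ from $\alpha$ on. Together with Theorem~\ref{thm:peak}.3, this shows that any value of $r$ can be computed in $\tO(1)$ time.

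\section{Multiple machines case}\label{sec:many}

Subsection~\ref{sec:alg} derives Theorem~\ref{thm:main} from two statements, which are proved in Subsections~\ref{sec:reduce} and~\ref{sec:solve}.

\subsection{Algorithm}\label{sec:alg}

Sequences are indexed from $0$. Their $(\max,+)$-convolution is
$$(P\oplus Q)(x)=\max_{i+j=x}\big(P(i)+Q(j)\big).$$
A \emph{table} is a nondecreasing sequence of length at most $26n+1$ with entries in $\{0,\ldots,n\}$. A table $g$ is \emph{insertable} if it comes with a deterministic procedure that computes $T\oplus g$ in $\tO(n)$ time for every table $T$.

\begin{definition}
An \emph{allocation instance} consists of integers $X$ and $Y\le n$, and of an insertable table $g_v$ on $\{0,\ldots,w_v\}$ for each machine $v$, where $\sum_vw_v\le26n$. A \emph{solution} is a choice of integers $0\le x_v\le w_v$ with
$$\sum_vx_v\le X,\qquad\sum_vg_v(x_v)\ge Y.$$
\end{definition}

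Call $L$ \emph{feasible} if some schedule has makespan at most $L$.

\begin{theorem}\label{thm:reduce}
Given $L$, in deterministic time $\tO(p+n)$ we can either find a schedule of makespan at most $L$, or build an allocation instance that has a solution exactly when $L$ is feasible. Any solution yields such a schedule within the same time.
\end{theorem}

\begin{theorem}\label{thm:solve}
A solution of an allocation instance, if there is one, can be found deterministically in $\tO(np)$ time, and in $\tO(p+n^{3/2+\varepsilon})$ time for every fixed $\varepsilon>0$. It can also be found with probability at least $3/4$ in $\tO(p+n^{7/5})$ time, by an algorithm that never returns an invalid solution.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:main}]
The optimum is an integer. Running all jobs in at most two batches on one machine gives a schedule of makespan at most $2U(n^2+1)$. Starting from it, do a binary search on $L$, test each bound by Theorems~\ref{thm:reduce} and~\ref{thm:solve}, and return the best schedule found. There are $\tO(1)$ tests, which proves parts 2 and 3.

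For part 1, use part 2 if $p\le n^{2/5}$. Otherwise repeat each randomized test $O(\log(2nU))$ times, so that all tests are correct with probability at least $1-1/(4n)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduce}}\label{sec:reduce}

Insertability will come from the following lemma, which is proved in the appendix. Nothing is assumed about the shape of $P$.

\begin{lemma}\label{lem:concave}
Let $P$ and $g$ be integer sequences of length $O(n)$ with entries of absolute value $O(n)$. If $g$ is $\Delta$-near-concave for a given integer $\Delta\ge1$, then $P\oplus g$ can be computed deterministically in $\tO(n\Delta)$ time.
\end{lemma}

By exchanging the names of the types, assume that $n_a\le n_b$. Call a vector $(a_v)$ \emph{good} if each $a_v$ is in the domain of $r_v$, $\sum_va_v=n_a$ and $\sum_vr_v(a_v)\ge n_b$.

\begin{lemma}\label{lem:good}
$L$ is feasible if and only if a good vector exists. A good vector yields a schedule of makespan at most $L$ in $\tO(p+n)$ time.
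\end{lemma}

\begin{proof}
The numbers of A-jobs in a schedule of makespan at most $L$ form a good vector. Conversely, a good vector satisfies
$$\sum_v\min\{a_v,r_v(a_v)\}\le n_a\le n_b\le\sum_vr_v(a_v).$$
So we can greedily choose integers $b_v$ between $\min\{a_v,r_v(a_v)\}$ and $r_v(a_v)$ with sum $n_b$. By Theorem~\ref{thm:peak}.1, $(a_v,b_v)\in S_v$.

If $a_v=0$ or $b_v=0$, machine $v$ runs at most one batch. Otherwise minimize (\ref{eq:C}) over $\delta$ and the admissible integers $s\le\min(a_v,b_v-\delta)$ by binary search, and use balanced batches. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:reduce}]
Compute all $\alpha_v$. There are two cases, according to whether the A-jobs suffice to bring every machine to its peak.

\medskip\noindent\emph{Case 1 ($\sum_v\alpha_v>n_a$).}
A good vector exists if and only if there are integers $x_v$ with
\begin{equation}\label{eq:pack}
0\le x_v\le\alpha_v,\qquad\sum_vx_v\le n_a,\qquad\sum_vr_v(x_v)\ge n_b.
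\end{equation}
Given a good vector, take $x_v=\min(a_v,\alpha_v)$. Given $(x_v)$, raise its entries towards the $\alpha_v$ until their sum is $n_a$. By Theorem~\ref{thm:peak}.2, neither change decreases any $r_v$.

If at least $n$ machines have $\alpha_v>0$, the zero vector satisfies (\ref{eq:pack}) and we obtain a schedule. Assume that there are fewer. For $j\in\NN$ let
$$c_v(j)=|\{a\mid 1\le a\le\alpha_v,\ \sigma_v(a)\ge j\}|.$$
Then $c_v(0)=\alpha_v$, and $c_v(j)=0$ for $j>L+1$. Furthermore,
\begin{equation}\label{eq:ratio}
c_v(j)\le9c_v(j+1)+17.
\end{equation}
Indeed, if $c=c_v(j)\ge18$, then (\ref{eq:slope}) with $a=c$ and $a'=\lfloor c/9\rfloor-1$ gives $c_v(j+1)\ge\lfloor c/9\rfloor-1$.

By nested binary search, find in $\tO(p)$ time the largest $j$ with $\sum_vc_v(j)>n_a$, and put $w_v=c_v(j)$. Summing (\ref{eq:ratio}) over the machines with $\alpha_v>0$ gives $\sum_vw_v\le9n_a+17n\le26n$.

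We may require $x_v\le w_v$ in (\ref{eq:pack}). Suppose that $x_v>w_v$. Since $\sum_ux_u<\sum_uw_u$, some machine $u$ has $x_u<w_u$. Now $\sigma_v(x_v)<j\le\sigma_u(x_u+1)$. As $j$ is an integer, taking floors gives
$$r_v(x_v)-r_v(x_v-1)\le j\le r_u(x_u+1)-r_u(x_u).$$
So moving one unit from $v$ to $u$ preserves (\ref{eq:pack}) and reduces the total excess over the bounds $w_v$. Repeating this removes the excess.

The allocation instance has $X=n_a$, $Y=n_b$ and $g_v(x)=\min\{n,r_v(x)\}$ for $0\le x\le w_v$. Each $g_v$ is the floor of a concave sequence, so it is insertable by Lemma~\ref{lem:concave}.

\medskip\noindent\emph{Case 2 ($\sum_v\alpha_v\le n_a$).}
A \emph{cover} is a choice of points $(a_v,b_v)\in E_v$ with $\sum_va_v\ge n_a$ and $\sum_vb_v\ge n_b$. Every schedule of makespan at most $L$ gives a cover. Conversely, given a cover, put $a'_v=\max(a_v,\alpha_v)$. Theorem~\ref{thm:peak}.2 shows that $r_v(a'_v)\ge b_v$. Lower the $a'_v$ towards the $\alpha_v$ until their sum is $n_a$. No $r_v$ decreases, so the result is a good vector. It remains to look for a cover, and this task is symmetric in the two types.

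Let $A_v,B_v\le n$ be the largest first and second coordinates in $E_v$. Suppose that $\sum_vA_v\ge4n$ and $\sum_vB_v\ge4n$. We split the machines into sets $V_1,V_2$ with $\sum_{V_1}A_v\ge n$ and $\sum_{V_2}B_v\ge n$. The points $(A_v,0)$ on $V_1$ and $(0,B_v)$ on $V_2$ then form a cover. First try $V_1=\{v\mid A_v\ge B_v\}$. If this fails, then $\sum_{V_2}A_v>3n$ or $\sum_{V_1}B_v>3n$, and in both cases $\sum_v\min(A_v,B_v)>3n$. Now let $V_1$ be the shortest prefix of the machines on which these minima add up to at least $n$. Their sum on $V_1$ is less than $2n$, so more than $n$ is left for $V_2$.

Otherwise we may assume by symmetry that $\sum_vA_v<4n$. Put
$$w_v=A_v,\quad g_v(x)=\max\{b\mid(A_v-x,b)\in E_v\},\quad X=\sum_vA_v-n_a,\quad Y=n_b.$$
A solution gives the cover $(A_v-x_v,g_v(x_v))$, and a cover gives the solution $x_v=A_v-a_v$.

To see that $g_v$ is insertable, let $T$ be a table. Read backwards, it is the profile of a down-closed set $Q$ with coordinates $O(n)$. The profile of a sumset of down-closed sets is the convolution of their profiles. Thus $T\oplus g_v$, read backwards, is the profile of $Q+E_v$. This sumset is the union of the sets $Q+Q'$, where $Q'$ ranges over the pieces of Theorem~\ref{thm:pieces}. If $Q'$ has a $3$-near-concave profile, Lemma~\ref{lem:concave} gives the profile of $Q+Q'$. If not, apply the lemma to the transposes of $Q$ and $Q'$, and transpose the result. Transposing and taking unions need $O(n)$ time on profiles.

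\medskip
In both cases the tables have $O(p+n)$ entries in total, and each entry takes $\tO(1)$ time. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solve}}\label{sec:solve}

We use two known results on nondecreasing integer sequences $P,Q$ of length at most $N$.

\begin{itemize}
\item[] \textbf{Fact 1} (\cite[Theorem 7]{BDP}, extending~\cite{CDXZ}). If the entries lie in $\{0,\ldots,M\}$ with $M\ge1$, a randomized algorithm computes $P\oplus Q$ with high probability in $\tO(N\sqrt M)$ time.
\item[] \textbf{Fact 2} (\cite[Theorem 1.3]{JPSX}). For fixed $\mu>0$, if the entries lie between $1$ and $N^\mu$, a deterministic algorithm computes $P\oplus Q$ in $N^{1+\mu/2+o(1)}$ time.
\end{itemize}

Fact 2 is stated in~\cite{JPSX} for $(\min,+)$-convolution and equal lengths. To get the form above, pad the sequences by repeating their last entries, and then negate, reverse and shift them. We call Fact 1 only $n^{O(1)}$ times. Taking the majority of $O(\log(2n))$ runs for each call, we may assume that all calls are correct with probability at least $15/16$.

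It is enough in Fact 1 that one of the two sequences has a small range.

\begin{lemma}\label{lem:range}
Let $P,Q$ be tables of length at most $N$, with $\max Q-\min Q\le M$. Then $P\oplus Q$ can be computed from calls to Fact 1 in $\tO(N\sqrt{M+1})$ time.
\end{lemma}

\begin{proof}
Cut the domain of $P$ into maximal segments $J_1,\ldots,J_z$ on which $\lfloor P(i)/(M+1)\rfloor$ is constant. For $e\le z-2$, convolve $P|_{J_e}$ with the first $|J_e|+|J_{e+1}|$ entries of $Q$, or with all of $Q$ if it is shorter. Convolve the last two segments with all of $Q$. Return the pointwise maximum. After shifting, every call has entries in $\{0,\ldots,M\}$, and the total length is $O(N)$.

For correctness, fix an output position $x$. Let $i_0$ be the smaller of $x$ and the last index of $P$. Then $(i_0,x-i_0)$ is a valid pair, so an optimal pair $(i,x-i)$ has $i\le i_0$ and $P(i)\ge P(i_0)-M$. Thus $i\in J_e$ implies that $i_0$ lies in $J_e$ or in the next segment. If $e\le z-2$, then $i_0$ is not the last index, so $x=i_0$ and $x-i<|J_e|+|J_{e+1}|$. Hence the optimal pair is always examined. \qed
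\end{proof}

The next lemma computes the part of a convolution in which the two indices are close and one of the two values is small.

\begin{lemma}\label{lem:merge}
Let $T_0,T_1$ be tables whose last indices add up to $\ell$, where $1\le\ell\le26n$. Let $\beta\ge1$ and $M\ge0$ be integers. Using Fact 1, we can compute in $\tO(\ell+\sqrt{\ell\beta M})$ time a table $T\le T_0\oplus T_1$ on $\{0,\ldots,\ell\}$ such that
$$T(i+j)\ge\min\{n,y_0+y_1\}$$
whenever $|i-j|\le\beta$, $y_0\le T_0(i)$, $y_1\le T_1(j)$ and $\min(y_0,y_1)\le M$.
\end{lemma}

\begin{proof}
Cut both domains into blocks $[0,\beta),[\beta,2\beta),\ldots$. For every two blocks whose numbers differ by at most one, convolve the block of $T_0$ with the block of $\min(T_1,M)$ by Lemma~\ref{lem:range}. Do the same with the roles of $T_0$ and $T_1$ exchanged. Let $T(x)$ be the largest value obtained at a position at most $x$, restricted to the range $[0,n]$. Since $T_0\oplus T_1$ is nondecreasing, both inequalities hold.

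There are at most $z=\lfloor\ell/\beta\rfloor+1$ blocks, each of length at most $\beta'=\min(\beta,\ell+1)$, and $z\beta'=O(\ell)$. Let $\mu_e$ be the difference between the last and the first entry of the truncated table on block $e$. By monotonicity, $\sum_e\mu_e\le M$. Each truncated block is used at most three times. By the Cauchy--Schwarz inequality the time is, up to logarithmic factors,
$$\sum_e\beta'\sqrt{\mu_e+1}\le\beta'z+\beta'\sqrt{zM}=O(\ell+\sqrt{\ell\beta M}).$$
This is the claimed bound. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:solve}]
Remove every machine with $w_v=0$ and subtract its value $g_v(0)$ from $Y$. At most $\min(p,26n)$ machines remain. The cases $X<0$ and $Y\le0$ are trivial, so assume that neither holds.

For a set $V$ of machines let $\ell(V)=\sum_{v\in V}w_v$. Let $F_V$ be the convolution of the tables $g_v$, $v\in V$, with entries capped at $n$. For $V=\emptyset$ it is the single entry $0$. If $V$ is the set of all machines, a solution exists exactly when $F_V(\min\{X,\ell(V)\})\ge Y$.

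Each table below is built from two earlier ones and is at most their convolution. An entry can therefore be traced back to a choice of the $x_v$ of at least that value, by scanning each table once. We check this choice before returning it.

\smallskip\noindent\emph{Deterministic algorithms.}
Inserting the machines one at a time takes $\tO(np)$ time. Alternatively, compute the tables $F_V$ along a balanced binary tree. Consider a node with $\ell=\ell(V)$. If $\ell\le\sqrt n$, direct convolution takes $O(\ell\sqrt n)$ time. Otherwise apply Fact 2 with $N=\ell+1$ and the least multiple $\mu$ of $\varepsilon$ such that $N^\mu\ge n+1$. Only a constant number of values $\mu\le2+\varepsilon$ occur, and the time is $O(\ell n^{1/2+\varepsilon})$. The lengths on each level add up to $O(n)$, so the total time is $\tO(p+n^{3/2+\varepsilon})$.

\smallskip\noindent\emph{Randomized algorithm.}
Let $w=\lceil n^{3/5}\rceil$. Call a machine \emph{long} if $w_v>w$, and \emph{short} otherwise. We build a table for the short machines and then insert the long ones one at a time, capping entries at $n$.

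Let $m$ be the number of short machines. If $m=0$, their table is $F_\emptyset$. Otherwise put $h=\lceil2\log_2m\rceil+4$ and $\kappa=\lceil\log_2(32mh)\rceil$. Give each short machine an independent uniform string of $h$ bits, and give up if two strings coincide. A \emph{node} of depth $d$ is the set of all machines with a given prefix of length $d$, provided that this set is nonempty. For $d<h$, the next bit splits a node $V$ into sets $V_0$ and $V_1$, one of which may be empty.

A node $\{v\}$ of depth $h$ gets the table $g_v$, and the empty set gets $F_\emptyset$. A node $V$ of depth $d<h$ gets the table $T_V$ that Lemma~\ref{lem:merge} builds from $T_{V_0}$ and $T_{V_1}$ with parameters
$$\beta_V=\Big\lceil\sqrt{2\kappa w\,\ell(V)}\Big\rceil,\qquad M_d=\Big\lfloor2n\sqrt{h/2^d}\Big\rfloor.$$

\smallskip\noindent\emph{Success probability.}
Fix a solution $(x_v)$, and integers $0\le y_v\le g_v(x_v)$ with sum $Y\le n$. Write $x(V)$ and $y(V)$ for the sums over $V$. We claim that with good probability every node $V$ of every depth $d<h$ satisfies
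\begin{equation}\label{eq:events}
|x(V_0)-x(V_1)|\le\beta_V\qquad\text{and}\qquad\min\{y(V_0),y(V_1)\}\le M_d.
\end{equation}

Condition on the first $d$ bits of all strings. Then $x(V_0)-x(V_1)$ is the sum of the $x_v$, $v\in V$, with independent uniform signs, and $\sum_{v\in V}x_v^2\le w\ell(V)$. By Hoeffding's inequality~\cite{Hoeffding}, the first condition fails at $V$ with probability at most $2\exp(-\kappa)\le1/(16mh)$. There are at most $m$ nodes of each depth. So it fails somewhere with probability at most $1/16$.

Two given machines agree in their first $d$ bits and differ in the next one with probability $2^{-d-1}$. Summing over the nodes of depth $d$, we get
$$\mathbb{E}\Big[\sum_Vy(V_0)y(V_1)\Big]\le2^{-d-1}\sum_{u<v}y_uy_v\le n^22^{-d-2}.$$
If the second condition fails at depth $d$, the sum on the left is at least $(M_d+1)^2>4n^2h/2^d$. By Markov's inequality this has probability at most $1/(16h)$, and hence at most $1/16$ over all depths.

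Two strings coincide with probability at most $\binom m2 2^{-h}\le1/32$, and some call to Fact 1 errs with probability at most $1/16$. With probability greater than $3/4$, none of these failures occurs. Then (\ref{eq:events}) and Lemma~\ref{lem:merge} give $T_V(x(V))\ge y(V)$ for all nodes, by induction from the leaves. Inserting long machines preserves this inequality. The final table is nondecreasing, so its entry at the largest index not exceeding $X$ is at least $Y$, and tracing it back gives a solution.

\smallskip\noindent\emph{Running time.}
By Lemma~\ref{lem:merge}, a node $V$ of depth $d$ costs
$$\tO\big(\ell(V)+\ell(V)^{3/4}\,w^{1/4}\,n^{1/2}\,2^{-d/4}\big).$$
There are at most $2^d$ such nodes, and their lengths add up to at most $26n$. By concavity, $\sum_V\ell(V)^{3/4}\le(26n)^{3/4}2^{d/4}$. The powers of two cancel, so each depth costs $\tO(n^{5/4}w^{1/4})=\tO(n^{7/5})$. There are at most $26n/w=O(n^{2/5})$ long machines, and inserting them also takes $\tO(n^{7/5})$ time. \qed
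\end{proof}

\subsection{The linear case}

Suppose that a batch of $x$ jobs lasts $t+kx$. Merging all batches of one type never increases the time. So $S_v$ consists of the integer points of two segments on the axes and of the possibly empty triangle
$$\{(a,b)\in\mathbb{R}^2_{\ge0}\mid k^A_va+k^B_vb\le L-t^A_v-t^B_v\}.$$
These sets are convex and down-closed. Hence $S_v=D_v$, and Lemma~\ref{lem:nearconvex} and Theorem~\ref{thm:pieces} remain true. A cover now becomes a schedule simply by dropping surplus jobs. The construction in Case 2 of Subsection~\ref{sec:reduce} therefore proves Theorem~\ref{thm:reduce} for every instance, and Theorem~\ref{thm:main} follows as before.

\subsection{Proof of Theorem~\ref{thm:lower}}

Abboud et al.~\cite[Theorem 1]{ABHS} show that under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that Subset Sum with $p$ numbers and target $T$ cannot be solved in $O(T^{1-\varepsilon}2^{\delta p})$ time.

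Take such an instance $c_1,\ldots,c_p$. We may assume that $1\le c_v\le T\le\sum_vc_v$. Put
$$L=2T^2,\quad k^A_v=k^B_v=1,\quad t^A_v=t^B_v=L-c_v^2,\quad n_a=T,\quad n_b=\sum_vc_v-T.$$
In the linear case use $t^A_v=t^B_v=L-c_v$ instead. Within time $L$, machine $v$ can run one batch of at most $c_v$ jobs, and it cannot run two batches. There are $\sum_vc_v$ jobs, so every machine must be full. Thus $L$ is feasible exactly when some of the $c_v$ add up to $T$. Here $T\le n\le pT$, and all parameters are at most $2n^2$. An $O(n^{1-\varepsilon}p^c)$ time algorithm with $\varepsilon<1$ would solve Subset Sum in $O(T^{1-\varepsilon}p^{c+1})$ time, contradicting SETH. \qed

\appendix

\section{A proof of Lemma~\ref{lem:concave}}

As in~\cite{BHSS,BC23,Vaughn}, we cover the pairs that may be optimal by dyadic squares, and handle each square by polynomial multiplication.

\begin{proof}[of Lemma~\ref{lem:concave}]
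Let $N_1$ and $N_2$ be the last indices of $P$ and $g$, and let $K$ bound the absolute values of their entries. Compute the upper concave envelope $c$ of $g$. It satisfies $c-\Delta\le g\le c$ and agrees with $g$ at both ends.

Let $N$ be the least power of two above $N_1+N_2$, and let $W=4K+1$. Set $P(i)=-W$ for $N_1<i<N$. Extend $c$ and $g$ to all integers by letting both drop by $W$ with each step away from $[0,N_2]$. Then $c$ is still concave. A pair using a new entry has sum less than $-2K$, so the convolution is unchanged at positions $0,\ldots,N_1+N_2$.

\smallskip\noindent\emph{The band.}
For rows $0\le x<N$ and columns $0\le i<N$, put
$$f(x)=\max_{0\le i<N}\big(P(i)+c(x-i)\big),\qquad e(x,i)=f(x)-P(i)-c(x-i)\ge0.$$
For $x\le x'$ and $i\le i'$, define
\begin{align*}
\Gamma(x,x';i,i')&=c(x-i)+c(x'-i')-c(x-i')-c(x'-i)\\
&=e(x,i')+e(x',i)-e(x,i)-e(x',i').
\end{align*}
Concavity gives $\Gamma\ge0$, so the SMAWK algorithm~\cite{SMAWK} finds all row maxima $f(x)$ in $O(N)$ time. Also, $\Gamma$ is additive over adjacent column intervals, and so it does not decrease when $[i,i']$ is enlarged.

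Let $\lo(x)$ and $\hi(x)$ be the first and the last column with $e(x,i)\le\Delta$. Since $(P\oplus g)(x)\ge f(x)-\Delta$, every column maximizing $P(i)+g(x-i)$ lies between them.

Both functions are nondecreasing. Let $x<x'$. If $i<\lo(x)$, choose $i'>i$ with $e(x,i')=0$. Then $\Gamma\ge0$ gives $e(x',i)\ge e(x,i)>\Delta$. If $i'>\hi(x')$, choose $i<i'$ with $e(x',i)=0$, and obtain $e(x,i')\ge e(x',i')>\Delta$. Thus $\lo$ is computed by one forward scan and $\hi$ by one backward scan, in $O(N)$ time.

\smallskip\noindent\emph{The squares.}
Start with the whole $N\times N$ square. Accept a square $[x_1,x_2]\times[i_1,i_2]$ if $\lo(x_2)\le i_1$ and $i_2\le\hi(x_1)$. Discard it if $i_2<\lo(x_1)$ or $i_1>\hi(x_2)$. Otherwise split it into four equal squares and recurse. A square of side one is never split, and a discarded square contains no optimal pair.

The columns of a split square meet $[\lo(x_1),\lo(x_2)]$ or $[\hi(x_1),\hi(x_2)]$. So the number of split squares of side $z$ in the rows $[x_1,x_2]$ is at most
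$$4+\frac{\lo(x_2)-\lo(x_1)+\hi(x_2)-\hi(x_1)}{z}.$$
Over all row ranges this adds up to at most $6N/z$. Hence the sides of all accepted squares add up to $O(N\log(2N))$.

\smallskip\noindent\emph{One accepted square.}
Let its side be $z$ and put $d=x_1-i_1$. The differences $x-i$ in the square fill the interval $J=[d-z+1,d+z-1]$. We have
\begin{align*}
2c(d)-c(d-z+1)-c(d+z-1)&=\Gamma(x_1,x_2;i_1,i_2)\\
&\le\Gamma(x_1,x_2;\lo(x_2),\hi(x_1))\\
&\le e(x_1,\hi(x_1))+e(x_2,\lo(x_2))\le2\Delta.
\end{align*}
Let $\chi$ be an affine function that agrees with $c$ at the ends of $J$, and let $\theta$ be its slope. On $J$, the concave function $c-\chi$ vanishes at the ends and is at most $\Delta$ at the midpoint. It therefore lies in $[0,2\Delta]$, and $g-\chi$ lies in $[-\Delta,2\Delta]$.

Let $\eta$ be the maximum of $P(i)-\theta i$ over $i_1\le i\le i_2$, and note that
$$P(i)+g(x-i)=\big(P(i)-\theta i\big)+\chi(x)+(g-\chi)(x-i).$$
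A column with $P(i)-\theta i<\eta-3\Delta$ is beaten in every row of the square by a column attaining $\eta$, so we delete it. For the remaining columns, all values in row $x$ lie in
$$[\eta+\chi(x)-4\Delta,\ \eta+\chi(x)+2\Delta].$$
They are integers, and so they are determined by their residues modulo $\nu=6\Delta+1$. Compute the product
$$\Big(\sum_{i\text{ remaining}}\xi^{\,i-i_1}\zeta^{\,P(i)\bmod\nu}\Big)\Big(\sum_{j\in J}\xi^{\,j-\min J}\zeta^{\,g(j)\bmod\nu}\Big)$$
of polynomials in $\xi$ and $\zeta$, which takes $\tO(z\Delta)$ time. The coefficient of $\xi^{\,x-i_1-\min J}$ shows which residues occur in row $x$, and thus gives the maximum of that row within the square.

Taking the best value of each row over all accepted squares yields $P\oplus g$ in $\tO(N\Delta)=\tO(n\Delta)$ time. \qed
\end{proof}

\end{document}
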